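# Counting the Overfitting Attractors of Multi-Layer Perceptrons: A Power Law in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with more neurons than its target can use the spare ones to fit noise. We ask in how many stable ways it can do so. Consider a tanh network with $d$ Gaussian inputs and $k$ spare neurons, trained on $n$ noisy observations. We prove that it has $n^{dk}$ attractors below the training error of the target, up to logarithmic factors and modulo symmetry. The law is uniform as the noise tends to zero and needs no bound on the parameters. For the bias-free model with two neurons, the number is $(\kappa+o(1))\log n$ in probability, with an explicit constant $\kappa\approx0.165$.

## 1. Introduction

Maleknia and Sato [1] describe learning in an overparameterized multi-layer perceptron (MLP) as a passage near two saddle structures that ends in an overfitting state. They argue that the global minimizer of the training error is unique up to symmetry, and they interpret this as a single attractor for small noise or large samples. Gradient descent, however, can also end at a local minimum. We therefore ask: *how many attractors fit the data better than the target does?* Our main result (Theorem 3.8) is that each spare neuron multiplies their number by about $n^d$. In the minimal model of [1] the number still diverges, but only logarithmically (Theorem 4.1).

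Fefferman and Markel [2] and Sontag [3] proved finiteness results for critical points on generic data. Sontag's upper bound is at least exponential in $n$. Auer, Herbster and Warmuth [4] designed datasets on which one neuron has $\lfloor n/d\rfloor^d$ local minima. For random data, critical points have been counted on bounded sets when the population risk is nondegenerate [5], and on the exponential scale when $d$ is proportional to $n$ [6, 7]. Neither setting covers a fixed network with spare neurons. For such networks, Fukumizu [8] used steep neurons to show that the likelihood ratio diverges. We also use steep neurons, but to construct attractors. We know of no earlier determination of the growth of their number.

Section 2 fixes the notation and states the results we quote. Section 3 proves the power law, Section 4 treats the minimal model, and Section 5 discusses what remains open.

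## 2. Preliminaries

### 2.1. Perceptrons and gradient descent

Let $\sigma=\tanh$. A *network* with $m$ neurons is a function
$$f(x;\theta)=b_0+\sum_{j=1}^m v_j\,\sigma(u_j(x)),\qquad u_j(x)=w_j\cdot x+b_j,\qquad x\in\mathbb R^d .$$
It has $p=m(d+2)+1$ parameters. Its *symmetries* are generated by permutations of the neurons and the sign changes $(v_j,w_j,b_j)\mapsto-(v_j,w_j,b_j)$. A parameter is *irreducible* if all $v_j$ and $w_j$ are nonzero and $u_j\ne\pm u_l$ for $j\ne l$.

The training error and the learning rule are
$$L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2,\qquad \theta\mapsto\theta-\eta\nabla L(\theta).$$
We identify a function $h$ with the vector $(h(x_i))_{i\le n}$ when writing the Euclidean norm $\|h\|$ or the inner product $\langle\cdot,\cdot\rangle$ of $\mathbb R^n$.

### 2.2. Observational noise

The target $T=f(\cdot\,;\alpha^*)$ is an irreducible network with $m^*\ge1$ neurons, whose hyperplanes $\{u_j=0\}$ are distinct. The number of spare neurons is $k=m-m^*\ge1$. The data are
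$$x_i\sim\rho=\mathcal N(0,I_d),\qquad y_i=T(x_i)+\tau\zeta_i,\qquad \zeta_i\sim\mathcal N(0,1),$$
with all $x_i,\zeta_i$ independent. The noise level $\tau\in(0,1]$ may depend on $n$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $\tau$.

As in [1], the generalization error is $R(\theta)=\int(f-T)^2d\rho$ and the *optimal region* is $\mathcal M_m=\{R=0\}$. On this region the training error equals $L_*=\tau^2\|\zeta\|^2/2n$.

We write $\mathcal H_\theta$ for the linear span of $f(\cdot\,;\theta)-T$ and the first and second partial derivatives of $f$ in $\theta$.

### 2.3. Known results

**(F1)** Two irreducible parameters that define the same function differ by a symmetry [9]. At an irreducible parameter, the $p$ functions $\partial f/\partial\theta_a$ are linearly independent [10].

**(F2)** Consider a family of sets definable in the real field with exponentiation. The number of connected components of its members is uniformly bounded, and the family has finite VC dimension [11, 12].

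**(F3)** A family of finite VC dimension cuts out at most $n^C$ subsets of $n\ge2$ points. With probability at least $1-1/n$, every member $A$ with $\rho(A)\ge C(\log n)/n$ contains at least $n\rho(A)/2$ inputs [13].

We apply (F3) to the definable family $\mathcal C$ of all sets $\{h>t\}$, $\{|h|\ge t\}$ and $\{h\ne0\}$, where $t\in\mathbb R$ and $h\in\bigcup_\theta\mathcal H_\theta$.

## 3. Generic Analysis

Since $L$ is analytic, its strict local minima are exactly the asymptotically stable equilibria of its gradient flow [14].

**Definition 1.** An **overfitting attractor** is a strict local minimum $\theta$ of $L$ with $L(\theta)\le L_*$. We denote by $N(W)$ the number of these with $\max_j|w_j|\le W$, modulo symmetry, and put $N=N(\infty)$.

A reducible parameter lies on a curve along which $f$ is constant. Every attractor is therefore irreducible, and by (F1) we are counting distinct functions.

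### 3.1. Constructing attractors

Small changes in the hidden weights of a steep neuron affect only a thin slab of data. We first show that the noise creates a trap in a positive fraction of the slabs.

Write $x=(x^1,x')$ and fix a scale $1\le\lambda\le n$. A *site* is a point $\gamma\in\mathbb Z^d$ with $|\gamma|\le\lambda$. For $z\in\mathbb R^{d+1}$ with $|z|\le1/4$, set
$$u_\gamma=\lambda x^1+\gamma\cdot(x',1),\qquad \psi_\gamma=(u_\gamma,x',1),\qquad q_\gamma(x;z)=\sigma(u_\gamma+z\cdot\psi_\gamma)-\sigma(u_\gamma),$$
$$X_\gamma(z)=\sqrt{\frac\lambda n}\sum_i\zeta_i\,q_\gamma(x_i;z),\qquad V_\gamma=\frac\lambda n\sum_ie^{2|x_i|-|u_\gamma(x_i)|}.$$
Given $M\ge4$, $r=1/M$ and a sign $\omega$, call $\gamma$ *$\omega$-good* if
$$|\nabla X_\gamma(0)|\le r/2,\qquad \omega\nabla^2X_\gamma\preceq-I\ \text{ on }|z|\le r,\qquad \|X_\gamma\|_{C^2}+V_\gamma\le2M .$$

**Lemma 3.1.** *There are constants $M,\pi_0,\varepsilon_0>0$ with the following property. If $\lambda\le\varepsilon_0n$, then any nonempty set $\Gamma$ of sites contains at least $\pi_0|\Gamma|/2$ good sites of each sign, with probability at least $1-C\lambda^{2d-1}/|\Gamma|^2$.*

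*Proof.* Exponential decay of the derivatives of $\sigma$, and integration in $x^1$, give
$$|\partial_z^\beta q_\gamma|\le C_\beta e^{|x|-|u_\gamma|},\qquad \int e^{a|x|-|u_\gamma|}d\rho\le C_a/\lambda. \tag{1}$$
Since $\lambda\le n$, every moment of $V_\gamma$ is bounded. Given the inputs, $\partial^\beta X_\gamma(z)$ is Gaussian with variance at most $C_\beta V_\gamma$. By Sobolev embedding, every moment of $\|X_\gamma\|_{C^3}$ is bounded too.

The first and second derivatives of $X_\gamma$ at $0$ have conditional covariance $\frac\lambda n\sum_i\phi\phi^{\mathsf T}(u_\gamma(x_i),x_i')$. Here $\phi$ lists the functions $\sigma'(u)\psi_a$ and $\sigma''(u)\psi_a\psi_b$, $a\le b$, with $\psi=(u,x',1)$. They are linearly independent, because $\sigma''/\sigma'=-2\tanh$ is not rational.

The density of $(u_\gamma,x')$ is at least $c/\lambda$ on $\{|u|,|x'|\le1\}$. So the mean of this covariance lies between $cI$ and $CI$, and by (1) its entries have variance at most $C\lambda/n$. For small $\varepsilon_0$, the covariance itself satisfies such bounds with probability at least $1/2$. Hence
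$$\mathbb P\big(|\nabla X_\gamma(0)|\le r/4,\ \omega\nabla^2X_\gamma(0)\preceq-3I\big)\ge cM^{-d-1}.$$
On the other hand, $\mathbb P(\|X_\gamma\|_{C^3}+V_\gamma>M)\le CM^{-d-2}$. Fix $M$ large. With probability at least some $\pi_0>0$, we then have
$$|\nabla X_\gamma(0)|\le r/4,\qquad \omega\nabla^2X_\gamma\preceq-2I\ \text{ on }|z|\le r,\qquad \|X_\gamma\|_{C^2}+V_\gamma\le M. \tag{2}$$

Choose a Lipschitz function $\chi:C^2\times\mathbb R\to[0,1]$ that equals $1$ under (2) and vanishes unless the site is $\omega$-good. The sum $Z=\sum_{\gamma\in\Gamma}\chi(X_\gamma,V_\gamma)$ has mean at least $\pi_0|\Gamma|$.

Summing first over the last coordinate of $\gamma$ gives $\sum_\gamma e^{-|u_\gamma(x)|}\le C\lambda^{d-1}$ for every $x$. Deleting the $i$-th observation therefore changes $Z$ by at most
$$C\sqrt{\lambda/n}\;\lambda^{d-1}(1+|\zeta_i|)e^{2|x_i|}.$$
The Efron–Stein inequality gives $\operatorname{Var}Z\le C\lambda^{2d-1}$, and Chebyshev's inequality finishes the proof. ∎

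**Proposition 3.2.** *For every $\varepsilon>0$ there are $c,C$ such that, for $C\le\lambda\le\varepsilon_0n$, the following holds with probability at least $1-\varepsilon$. There are at least $c\lambda^{dk}$ inequivalent overfitting attractors with positive definite Hessian, $\max_j|w_j|\le3\lambda$ and $R\le C\tau^2/n$. All lie within $C\tau/\sqrt n$ of $\mathcal M_m$.*

*Proof.* We choose a large constant $K$, then a small constant $\delta$, and finally the lower threshold for $\lambda$.

*Choice of sites.* Fix distinct $c_1,\dots,c_k\in(-\frac12,\frac12)$. Put
$$H_j(x)=\operatorname{sgn}(x^1+c_j),\qquad \Phi=\big(H_1,\dots,H_k,\nabla_\alpha f(\cdot\,;\alpha^*)\big).$$
The distinct jumps and (F1) show that $G=\int\Phi\Phi^{\mathsf T}d\rho$ is positive definite. Let $g=n^{-1/2}\sum_i\zeta_i\Phi(x_i)$ and $t^0=G^{-1}g$. The vector $t^0$ has a nondegenerate Gaussian limit. For large $K$ and $n$, with probability at least $1-\varepsilon/4$,
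$$|t^0|\le K,\qquad |t^0_j|\ge2/K\quad(j\le k).$$
Let $\omega_j=\operatorname{sgn}t_j^0$ and $\Gamma_j=\{\gamma:|\gamma/\lambda-(0,\dots,0,c_j)|\le\delta\}$. Call $\gamma\in\Gamma_j$ *close* if
$$n^{-1}\|\sigma(u_\gamma)-H_j\|^2+n^{-1}\langle\zeta,\sigma(u_\gamma)-H_j\rangle^2\le\sqrt\delta .$$
The left side has mean at most $C(\delta+1/\lambda)$. Take $\delta$ small and then $\lambda$ large. By Markov's inequality and Lemma 3.1, with probability at least $1-\varepsilon/4$ each $\Gamma_j$ contains at least $\pi_0|\Gamma_j|/4\ge c\lambda^d$ sites that are close and $\omega_j$-good. We show that every choice $(\gamma_1,\dots,\gamma_k)$ of such sites gives an attractor.

*Rescaling.* Use affine coordinates $t=(t_1,\dots,t_k,t')$ and $z=(z_1,\dots,z_k)$, in which
$$f=f\Big(\cdot\,;\alpha^*+\frac{\tau t'}{\sqrt n}\Big)+\frac\tau{\sqrt n}\sum_{j\le k}t_j\,\sigma(u_{\gamma_j}+z_j\cdot\psi_{\gamma_j}).$$
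Work on the convex set $\mathcal D=\{|t-t^0|\le1/K,\ |z_j|\le r\text{ for all }j\}$. Write $\sqrt n(f-T)/\tau=P+Q$, where $Q=\sum_jt_jq_{\gamma_j}(\cdot\,;z_j)$ and $P$ does not depend on $z$. Then
$$\mathcal L:=\frac n{\tau^2}(L-L_*)=A(t)-\lambda^{-1/2}\sum_jt_jX_{\gamma_j}(z_j)+\frac1{2n}\langle2P+Q,Q\rangle, \tag{3}$$
where $A=\|P\|^2/2n-\langle\zeta,P\rangle/\sqrt n$. By (1) and $V_{\gamma_j}\le2M$, the last term of (3) is $O(1/\lambda)$ in $C^2(\mathcal D)$.

The function $P$ is the sum of $t\cdot\Phi$, of $\sum_jt_j(\sigma(u_{\gamma_j})-H_j)$, and of a Taylor remainder in $t'$. The remainder does not depend on the sites. For $|t'|\le2K$, its derivatives of order $l$ are at most $C_ln^{-1/2}(1+|x|)^{l+2}$. By second moments and Sobolev embedding, it contributes $o_{\mathbb P}(1)$ to $A$ in $C^2$. Closeness and the law of large numbers now give
$$\big\|A-(\tfrac12t^{\mathsf T}Gt-g\cdot t)\big\|_{C^2}\le C_K\delta^{1/4}+o_{\mathbb P}(1), \tag{4}$$
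simultaneously for all choices of sites.

*The minimum.* On $\mathcal D$ we have $\omega_jt_j\ge1/K$. By (3) and (4),
$$\nabla^2_{tt}\mathcal L\succeq G/2,\qquad \nabla^2_{zz}\mathcal L\succeq\frac{\lambda^{-1/2}}{2K}I,\qquad \nabla^2_{tz}\mathcal L=O(\lambda^{-1/2}).$$
The Schur complement correction to the second block is $O(1/\lambda)$, so the Hessian is positive definite.

On the face $|t-t^0|=1/K$, (3) and (4) give $(t-t^0)\cdot\nabla_t\mathcal L>0$. On the face $|z_j|=r$, goodness gives
$$z_j\cdot\nabla_{z_j}\mathcal L\ge\frac{r^2}{2K\sqrt\lambda}-\frac C\lambda>0.$$
The minimum over $\mathcal D$ is therefore interior, and its value is at most $A(t^0)<0$. The bounds on the weights, on $R$ and on the distance to $\mathcal M_m$ follow from the coordinates.

Finally, the spare neurons are those with $|w|\ge\lambda/2$. Rescale the vector $(w,b)$ of such a neuron so that its first coordinate is $\lambda$. The remaining coordinates are then within $1/3$ of its site. Since the $\Gamma_j$ are disjoint, different choices of sites give inequivalent attractors. ∎

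### 3.2. Counting by sensitivities

Our upper bound depends on how much of a function's norm can sit on a single input. Such ratios are called *sensitivities* in sampling theory [15]. The reduction to a few coordinates through the Cauchy–Binet formula is related to an argument for random fewnomials [16].

**Proposition 3.3.** *Fix the inputs, and consider networks with or without biases, with $p$ parameters. Put $F(\theta)=(f(\cdot\,;\theta)-T)/\tau\in\mathbb R^n$. Let $U$ be a nonempty Borel set on which $J=DF$ has rank $p$. Suppose that positive numbers $s_i$, with sum $S$, satisfy*
$$h(x_i)^2\le s_i\|h\|^2\qquad(i\le n,\ \theta\in U,\ h\in\mathcal H_\theta). \tag{5}$$
*Then the expected number of critical points of $L$ in $U\cap\{L\le L_*\}$ is at most $CS^{3p^2}$, where $C$ depends only on the architectures.*

*Proof.* Summing (5) gives $S\ge1$. A parameter is counted when $\zeta=F(\theta)+r$ with $J^{\mathsf T}r=0$ and $\|r\|\le\|\zeta\|$. Let
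$$A=J^{\mathsf T}J,\qquad Q_r=A-\sum_ir_i\nabla^2F_i.$$
The map $(\theta,r)\mapsto F(\theta)+r$ on the normal bundle has Jacobian $|\det Q_r|/\sqrt{\det A}$. We apply the area formula with the Gaussian density of $\zeta$.

The component of $r$ orthogonal to $\mathcal H_\theta$ affects neither $Q_r$ nor the inequality, and it integrates out. The remaining component satisfies $\|r\|\le\|F+r\|$, so that $\|F\|\le2\|F+r\|$. The expected number is thus at most $\mu(U)$, where
$$d\mu=e^{-\|F\|^2/16}\left(\int_{r\in\mathcal H_\theta,\ J^{\mathsf T}r=0}e^{-\|r\|^2/4}\,\frac{|\det Q_r|}{\sqrt{\det A}}\,dr\right)d\theta .$$
Because $J^{\mathsf T}r=0$, the matrix $Q_r$ transforms as a bilinear form. So $\mu$ does not depend on the coordinates.

*Choosing coordinates.* Put $G_i=F_i/\sqrt{s_i}$. By (5),
$$|G_i|\le\|F\|,\qquad (DG_i\,\dot\theta)^2\le\dot\theta^{\mathsf T}A\dot\theta. \tag{6}$$
Draw $I=(i_1,\dots,i_p)$ with independent entries of law $(s_i/S)$, and let $\Delta_I=\det D(G_{i_1},\dots,G_{i_p})$. Hadamard's inequality and (6) give $\Delta_I^2\le\det A$. The Cauchy–Binet formula gives $\mathbb E_I\Delta_I^2=p!\,S^{-p}\det A$. Each $\theta\in U$ therefore belongs to
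$$U_I=\{\theta\in U:\Delta_I^2\ge\tfrac12S^{-p}\det A\}$$
with probability at least $S^{-p}/2$. Hence $\mu(U)\le2S^p\max_I\mu(U_I)$.

Near points of $U_I$, use the local coordinates $\xi_a=G_{i_a}$. In them $A\succeq p^{-1}\mathrm{Id}$ by (6), and $\det A\le2S^p$. Consequently the entries of $A$ are at most $CS^p$ in absolute value, and $|\partial G_i/\partial\xi_a|\le CS^{p/2}$.

*Expanding the determinant.* Row $a$ of $Q_r$ is
$$\sum_bA_{ab}\nabla_\xi\,\xi_b-\sum_ir_i\sqrt{s_i}\;\nabla_\xi\frac{\partial G_i}{\partial\xi_a},$$
and $|r_i|\sqrt{s_i}\le s_i\|r\|$ by (5). Multilinearity gives
$$|\det Q_r|\le(1+\|r\|)^p\sum_\Psi c_\Psi|\det D_\xi\Psi|,\qquad \sum_\Psi c_\Psi\le CS^{p^2}.$$
Here the $a$-th component of $\Psi$ is some $\xi_b$ or some $\partial G_i/\partial\xi_a$. The coefficients $c_\Psi\ge0$ do not depend on $\theta$ or $r$.

Each $\Psi$ involves at most $2p$ inputs. By Cramer's rule, as a function of $\theta$ it belongs to one of finitely many definable families that do not depend on $n$. By (F2), each value has at most $C$ nonsingular preimages. Moreover, $|\Psi|\le CS^{p/2}(1+\|F\|)$ on $U_I$. A second use of the area formula gives
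$$\int_{U_I\cap\{l\le\|F\|<l+1\}}|\det D_\theta\Psi|\,d\theta\le CS^{p^2/2}(l+2)^p .$$
Summing against $e^{-l^2/16}$, we obtain $\mu(U)\le CS^{p+3p^2/2}\le CS^{3p^2}$. ∎

Taking $s_i=1$ already gives a polynomial bound for arbitrary inputs. To find the correct exponent, we need sets $U$ on which $S$ is only polylogarithmic.

### 3.3. Absence of spikes

We show that a network cannot concentrate near a point away from the hyperplanes of its steep neurons, however much cancellation its output weights produce. Related results on limits of networks appear in [17]. The use of ascending chains to obtain a differential equation follows [18].

In the next two lemmas, $h_\nu$ is a sequence of networks on $\mathbb R$ with a fixed number of neurons. We omit $\nu$ from their parameters.

**Lemma 3.4.** *There are an integer $r$ and polynomials $A_l$, depending only on the number of neurons, such that*
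$$h_\nu^{(r)}=\sum_{l<r}A_l(w,\varsigma)\,h_\nu^{(l)},\qquad \varsigma_j=\sigma(u_j),\qquad A_l(0,\cdot)=0. \tag{7}$$
*Suppose that the slopes $w_j$ are bounded, and that the $\varsigma_j$ are eventually uniformly bounded on each compact subset of a domain $\Omega\subset\mathbb C$. Let $K\subset\Omega$ be compact and let $I\subset\Omega$ be a compact real interval of positive length. Then $\sup_K|h_\nu|\le C\sup_I|h_\nu|$ for large $\nu$.*

*Proof.* Since $\sigma'=1-\sigma^2$, we have $h_\nu^{(l)}=(b_0,v)\cdot P_l(w,\varsigma)$, where $P_l$ is a vector of polynomials, homogeneous of degree $l$ in $w$. By Hilbert's basis theorem, $P_r=\sum_{l<r}A_lP_l$ for some $r$. Taking homogeneous parts makes $A_l$ homogeneous of degree $r-l$ in $w$. This proves (7).

Normalize a nonzero $h_\nu$ so that its $(r-1)$-jet at a point of $I$ has norm one. By (7) and Grönwall's inequality, the sequence is locally bounded on $\Omega$. Every subsequential limit is holomorphic and nonzero, so it does not vanish identically on $I$. The inequality follows. ∎

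For bounded slopes, a thin strip around $\mathbb R$ is always an admissible $\Omega$.

**Lemma 3.5.** *Let $h_\nu$ be uniformly bounded on an open interval $I$. Suppose that each neuron either has bounded slope or is* fast*, meaning that $|w_j|\to\infty$ and $u_j$ has no zero in $I$. Then*
$$\sum_{j\text{ fast}}v_j\big(\sigma(u_j)-\operatorname{sgn}u_j\big)\longrightarrow0\quad\text{locally uniformly on }I.$$

*Proof.* We use induction on the number of fast neurons and pass to subsequences freely. Let $\omega_\nu=\max_j|w_j|$, and assume $w_j/\omega_\nu\to\bar w_j$. Let $e_\nu$ be the part of the sum with $\bar w_j\ne0$. It suffices to show that $e_\nu\to0$ locally uniformly. Indeed, $h_\nu-e_\nu$ is then locally bounded and has fewer fast neurons.

Suppose that $|e_\nu(t_\nu)|\ge c$, with $t_\nu$ in a compact subset of $I$. Consider the networks
$$E_\nu(z)=e_\nu(t_\nu+z/\omega_\nu),\qquad H_\nu(z)=(h_\nu-e_\nu)(t_\nu+z/\omega_\nu),$$
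and let $\mu_\nu\ge c$ be the sum of their supremum norms on $[-1,1]$. Their slopes are bounded, and each $\varsigma_j$ tends to a constant locally uniformly on $\mathbb C$.

By Lemma 3.4, $E_\nu/\mu_\nu\to E$ and $H_\nu/\mu_\nu\to H$, where $E$ and $H$ are entire and not both zero. Passing to the limit in (7) shows that $E$ is an exponential polynomial and $H$ is a polynomial. Their sum is bounded on $\mathbb R$, so
$$E+H=\sum_la_le^{i\beta_lz}\qquad\text{with distinct real }\beta_l .$$

Let $\mathcal A$ be the product, over $\bar w_j\ne0$, of the commuting operators
$$g\mapsto\int_0^1g(z+i\pi s/\bar w_j)\,ds.$$
Off the imaginary axis, $\sigma(u)-\operatorname{sgn}\operatorname{Re}u$ has mean zero over the period $i\pi$. The same product formed with the slopes $w_j/\omega_\nu$ therefore annihilates $E_\nu$, and in the limit $\mathcal AE=0$.

The operator $\mathcal A$ multiplies each $e^{i\beta z}$ by a positive number, and it preserves the leading term of a polynomial. Since $\mathcal A(E+H)=\mathcal AH$ is a polynomial, $a_l=0$ whenever $\beta_l\ne0$. Thus $E$ is a polynomial, and $\mathcal AE=0$ forces $E=0$.

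Now $E+H\ne0$ and $h_\nu$ is bounded, so $\mu_\nu$ is bounded. Hence $E_\nu(0)\to0$, a contradiction. ∎

**Lemma 3.6.** *Let $K=-K\subset\mathbb R^d$ be a convex body, let $x\in\mathbb R^d$, and let $h$ be a network with at most $M$ neurons. Suppose that each neuron satisfies*
$$\sup_{y\in K}|w_j\cdot y|\le B\qquad\text{or}\qquad u_j\text{ has no zero in }x+K. \tag{8}$$
*Then, with $c=c(M,B,d)>0$,*
$$\operatorname{vol}\{y\in K:|h(x+y)|\ge|h(x)|/2\}\ge c\operatorname{vol}K .$$
*The same conclusion holds for $h\in\mathcal H_\theta$ if the neurons of $\theta$ and $T$ satisfy (8).*

*Proof.* Take first $d=1$, $x=0$ and $K=[-1,1]$. Suppose that the sets $S_\nu$ in question have measure tending to zero along a sequence $h_\nu$. By (F2) they have boundedly many components, so a subsequence converges to a finite set in the Hausdorff metric. For some $r>0$, the sets $S_\nu\cap[-r,r]$ then shrink to $\{0\}$.

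Normalize so that $\max_{[-r,r]}|h_\nu|=1$. By Lemmas 3.5 and 3.4, a subsequence converges locally uniformly on $(-r,r)$ to a continuous function. The maximum points lie in $S_\nu$, so the limit has modulus $1$ at $0$. Elsewhere its modulus is at most $1/2$, which is impossible.

For general $d$, apply this to every chord of $K$ through the origin and integrate in polar coordinates.

Finally, finite differences express each $h\in\mathcal H_\theta$ as a locally uniform limit of networks of bounded width that satisfy (8) with $B+1$. The estimate passes to the limit by the reverse Fatou lemma. ∎

**Lemma 3.7.** *There is a constant $B$ such that, with probability tending to one, every $\theta$ with $L(\theta)\le L_*$ satisfies*
$$\rho\big(|f-T|\ge n^{-1/4}\big)\le C(\log n)^3/\sqrt n \tag{9}$$
*and has at least $m^*$ neurons with $|w_j|\le B$.*

*Proof.* For $A\in\mathcal C$, let $n_A$ be the number of inputs in $A$. By (F3) and a union bound, with probability tending to one,
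$$\Big|\sum_{x_i\in A}\zeta_i\Big|\le C\sqrt{n_A\log n}\qquad\text{for all }A\in\mathcal C.$$
Integrating over the level sets of $\pm h$, where $h=f-T$, gives
$$\langle\zeta,h\rangle\le C\sqrt{\log n}\int_0^{\|h\|}\min(\sqrt n,\|h\|/t)\,dt\le C(\log n)^{3/2}\|h\| .$$
The condition $L\le L_*$ reads $\|h\|^2\le2\tau\langle\zeta,h\rangle$. Hence $\|h\|^2\le C(\log n)^3$, and (F3) gives (9).

It remains to exclude a sequence $f_\nu\to T$ in measure in which $k+1$ of the norms $|w_j|$ diverge. Pass to a subsequence that converges almost everywhere, and along which each $w_j$ is bounded or diverges in a limiting direction. Restrict to a line on which convergence holds almost everywhere. We may choose it orthogonal to none of those directions, and meeting the target hyperplanes at $m^*$ distinct points.

Along a further subsequence, some interval of this line contains no zero of the diverging $u_j$. Lemma 3.6, applied to $f_\nu-T$, makes the convergence locally uniform there. Lemma 3.5 then gives networks $g_\nu\to T$ on a smaller interval, with bounded slopes and at most $m^*-1$ neurons.

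The poles of one neuron lie on one vertical line of $\mathbb C$, with spacing $\pi/|w_j|$. Along a subsequence, the neurons of $g_\nu$ are therefore locally bounded off a discrete set contained in at most $m^*-1$ vertical lines. Some pole of $T$ lies outside this set. By Lemma 3.4, $g_\nu-T\to0$ on a small circle around that pole. But $g_\nu$ is holomorphic inside the circle, while $T$ has nonzero residue. This is a contradiction. ∎

### 3.4. The number of attractors

**Theorem 3.8.** *For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, $T$ and $m$, with the following property. For each $n\ge C$, $W\in[C,\infty]$ and $\tau\in(0,1]$, with probability at least $1-\varepsilon$,*
$$c\,\min(W,n)^{dk}\ \le\ N(W)\ \le\ \min(W,n)^{dk}(\log n)^C .$$
*In particular, $\log N/\log n\to d(m-m^*)$ in probability.*

*Proof.* The lower bound is Proposition 3.2 with $\lambda=\min(\varepsilon_0,\frac13)\min(W,n)$.

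For the upper bound, put $\ell=\log n$ and $\delta=1/\min(W,n)$. Let $\mathcal G$ be the event that all $|x_i|\le\ell$ and that the conclusion of (F3) holds for $\mathcal C$. It depends only on the inputs, and its probability tends to one. On $\mathcal G$, the Jacobian has full rank at every irreducible parameter. Indeed, by (F1) and analyticity, a derivative of $f$ in a nonzero direction vanishes only on a null set.

*Covering the parameters.* Write $u_j=|w_j|(e\cdot x-a)$ with $|e|=1$. Let $\bar u_j=e\cdot x-\bar a$, where $\bar a$ is the point of $[-2\ell,2\ell]$ nearest to $a$. Functions of this form have a $\delta$-net of size $C(\ell/\delta)^d$ in the supremum norm on $|x|\le\ell+1$.

For members $\Lambda_j=e_j\cdot x-a_j$, $j\le k$, of the net, let $U$ be the set of irreducible parameters such that:

- $|w_j|\le W$ for all $j$;
- $|w_j|\le B$ for $j>k$;
- $\bar u_j$ is within $\delta$ of $\Lambda_j$ for $j\le k$.

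By Lemma 3.7, with probability tending to one these $C(\ell/\delta)^{dk}$ sets contain a representative of every attractor counted by $N(W)$. We fix one of them.

*Sensitivities.* For $|x|\le\ell$, put $D_j(x)=\max(|\Lambda_j(x)|,4\delta)$ and
$$K(x)=\{y:|y|\le1/\ell,\ |e_j\cdot y|\le D_j(x)/2\text{ for }j\le k\}.$$
This is a variant of the Macbeath regions of convex geometry [19]. The density of $\rho$ varies by a bounded factor on $x+K(x)$. With a large constant $C_1$, define
$$s(x)=\min\Big\{1,\ \frac{C_1\ell}{n\,\rho(x+K(x))}\Big\}.$$
We claim that (5) holds on $\mathcal G$ with $s_i=s(x_i)$. Only inputs $x$ with $s(x)<1$ need an argument, and for them we verify (8).

The neurons with $j>k$, and those of $T$, have bounded weights. Let $j\le k$. If $|\Lambda_j(x)|\ge4\delta$, then $|\bar u_j|\ge\delta$ on $x+K(x)$, so $u_j$ has no zero there. Otherwise $x+K(x)$ lies in a slab of width $4\delta$, and $s(x)<1$ forces $W<n$. In that case $|\bar u_j|\le7\delta$ on $x+K(x)$, so $|w_j\cdot y|\le14\delta W=14$ on $K(x)$.

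For $h\in\mathcal H_\theta$, Lemma 3.6 now gives
$$\rho\big(|h|\ge|h(x)|/2\big)\ge c\rho(x+K(x))\ge cC_1\ell/n .$$
For large $C_1$, (F3) yields $\|h\|^2\ge c\,n\rho(x+K(x))\,h(x)^2$. This proves the claim.

*Their sum.* Partition the ball $|x|\le\ell$ according to the dyadic ranges of $D_1,\dots,D_k$. Since $\delta\ge1/n$, there are at most $C\ell^k$ cells. If $x$ and $\bar x$ share a cell, then $|e_j\cdot(\bar x-x)|\le3D_j(x)$ and $|\bar x-x|\le2\ell$. The cell thus lies in $x+2\ell^2K(x)$, and its volume is at most $C\ell^{2d}\operatorname{vol}K(x)$. Therefore
$$n\int_{|x|\le\ell}s\,d\rho\le C\ell\int_{|x|\le\ell}\frac{dx}{\operatorname{vol}K(x)}\le C\ell^{1+2d+k}.$$

Extend $s$ by zero outside the ball. Then $S=\sum_is(x_i)$ is a sum of independent variables in $[0,1]$, so $\mathbb ES^{3p^2}\le\ell^C$. By Proposition 3.3, the expected count in $U$ on the event $\mathcal G$ is at most $\ell^C$. Summing over the sets $U$ and applying Markov's inequality completes the proof. ∎

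The Hessians of $L$ at the attractors of Proposition 3.2 have norm at most $Cn^{-1}\sum_i(1+|x_i|)^2(1+|\zeta_i|)$. With high probability, one learning rate independent of $n$ therefore makes all of them attracting fixed points of gradient descent. Each has an open basin. Thus neither small noise nor a large sample makes almost all trajectories converge to one function. This is compatible with uniqueness of the *global* minimizer, which is the subject of Theorem 3.1 in [1].

## 4. Minimal model

The experiments of [1] use $d=1$ and
$$f(x;\theta)=v_1\sigma(w_1x)+v_2\sigma(w_2x),\qquad T(x)=2\sigma(x).$$
Without a bias, the spare neuron can choose its scale but not its position. The count then resembles Kac's law for real roots of random polynomials [20]. As in [21], a logarithmic change of variable leads to a stationary process. We use Rice's formula, and the ergodicity of stationary Gaussian processes whose covariance tends to zero [22].

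**Theorem 4.1.** *In the minimal model, for any noise levels $\tau=\tau_n\in(0,1]$,*
$$\frac N{\log n}\ \longrightarrow\ \kappa=\frac1{2\pi}\sqrt{\frac3{20}+\frac{\pi^2(7\pi^2-60)}{25(\pi^2-6)}}\approx0.165\qquad\text{in probability.}$$

*Proof.* By oddness we may take all inputs positive, with density $\rho_+=2\rho$. Each attractor has exactly one representative with $0<w_1<w_2$. Put $s=\log w_2$.

Fix $\varepsilon>0$. We choose constants $K$ and $q$, then a large integer $a$, and finally let $n\to\infty$. Each of the finitely many events discarded below has probability at most $\varepsilon$.

*Step 1: the range $s\le a$.* The space $\mathcal H_\theta$ lies in the span of the seven Newton divided differences of $\omega\mapsto\sigma(\sqrt\omega x)/\sqrt\omega$ at the nodes
$$1,\ w_1^2,\ w_1^2,\ w_1^2,\ w_2^2,\ w_2^2,\ w_2^2.$$
For arbitrary nodes in $[0,e^{2a}]$, these functions of $x$ depend continuously on the nodes and are bounded by $C(1+x)^{13}$. They are linearly independent. Indeed, all odd Taylor coefficients of $\sigma$ are nonzero, so a vanishing combination of the divided differences would annihilate every polynomial in $\omega$.

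By the uniform law of large numbers, their Gram matrices on the sample are at least $c_an\,\mathrm{Id}$ with probability tending to one. This gives full rank at irreducible parameters, and (5) with $s_i=C_a(1+x_i)^{26}/n$. By Proposition 3.3, this range contains $O_{\mathbb P}(1)$ overfitting attractors.

*Step 2: reduction to one variable.* Let $\beta=(v_1,w_1,v_2)$ and $\beta^*=(2,1,0)$. For $s\in[1,\infty]$, the components of
$$\Phi_s=\big(\sigma(x),\,2x\sigma'(x),\,\sigma(e^sx)\big)$$
have a positive definite population Gram matrix $G_s$. By the uniform law of large numbers, with probability tending to one all the functions $L(\cdot,s)$ are uniformly strongly convex on a fixed small ball $\mathcal B$ around $\beta^*$.

For large $a$, every overfitting attractor with $s\ge a$ has $\beta\in\mathcal B$. To see this, by Lemma 3.7 it suffices to consider $f_\nu\to T$ in measure with $w_1$ bounded and $w_2\to\infty$. Lemmas 3.6 and 3.5 give $v_2+v_1\sigma(w_1x)\to T$ on $[1,2]$. Lemma 3.4 extends the convergence to a complex neighbourhood of $0$. The Taylor coefficients of orders $0$, $1$ and $3$ then give $\beta\to\beta^*$.

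Let $\varphi(u)=u\sigma'(u)$, and define
$$Y(s)=\sqrt{\frac{e^s}n}\sum_i\zeta_i\varphi(e^sx_i),\qquad V(s)=\frac{e^s}n\sum_ie^{-e^sx_i},\qquad g(s)=\frac1{\sqrt n}\sum_i\zeta_i\Phi_s(x_i).$$
The process $Y$ and each of its derivatives have bounded second moment, and $\mathbb EV\le C$. Since $|g'|=e^{-s/2}|Y|$,
$$\mathbb E\sup_{s\ge a}|g(s)-g(\infty)|\le Ce^{-a/2}.$$

The gradient of $L(\cdot,s)$ at $\beta^*$ is $-\tau g(s)/\sqrt n$. Hence $L(\cdot,s)$ has a unique critical point $\beta(s)=\beta^*+\tau t(s)/\sqrt n$ in $\mathcal B$, with $t(s)=G_s^{-1}g(s)+o_{\mathbb P}(1)$ uniformly in $s\ge a$. The vector $g(\infty)$ has a nondegenerate Gaussian limit. We may therefore assume that $|t(s)|\le K$ and $t_3(s)\ne0$ for all $s\ge a$.

The profile $\bar L(s)=L(\beta(s),s)$ is at most $L_*$. Its strict local minima correspond exactly to the overfitting attractors with $s>a$. Writing $F_i=(f(x_i)-T(x_i))/\tau$ along the profile, we have
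$$\bar L'=-\frac{\tau^2}n\,t_3\,e^{-s/2}(Y-D),\qquad D(s)=\sqrt{\frac{e^s}n}\sum_iF_i\,\varphi(e^sx_i). \tag{10}$$
Here $|F_i|\le C/\sqrt n$ and $|F_i'|\le C(1+|t'|)/\sqrt n$. Differentiating $\nabla_\beta L=0$ gives $|t'|\le Ce^{-s/2}(|Y|+V)$. Hence
$$|D|+|D'|\le Ce^{-s/2}(1+|Y|+V)^2.$$
By Sobolev embedding and Markov's inequality, outside an event of probability $Ce^{-a/20}$ we have $\|Y\|_{C^2}+\sup V\le e^{j/20}$ on every interval $[j,j+1]$, $j\ge a$. For large $a$ this gives
$$|D|+|D'|\le Ce^{-2s/5}<e^{-s/4}\qquad(s\ge a). \tag{11}$$

*Step 3: the range $a\le s\le b:=\lfloor\log n\rfloor-a$.* Given the inputs, $Y$ is a centred Gaussian process. We compare its covariance with the stationary covariance
$$\mathcal K(s-s')=\rho_+(0)\,e^{(s+s')/2}\int_0^\infty\varphi(e^sx)\varphi(e^{s'}x)\,dx .$$
On $[j,j+q]^2$, each derivative of the difference has mean square at most $C_q(e^j/n+e^{-2j})$. These bounds sum to $C_qe^{-a}$ over $a\le j\le b$. By Sobolev embedding, we may assume that all the differences are at most $e^{-a/4}$ in $C^4$. In particular, $(Y(s),Y'(s))$ has uniformly bounded conditional density.

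Suppose that $|Y|,|Y'|\le e^{-j/4}$ at some point of $[j,j+1]$. Then both are at most $2e^{-j/4}$ at a point of a grid of mesh $e^{-3j/10}$. This has probability at most $Ce^{-j/5}$. We may thus assume that $\max(|Y|,|Y'|)>e^{-s/4}$ on $[a,b]$, and that $|Y|>e^{-s/4}$ at both endpoints.

By (11), for $0\le\mu\le1$ the function $Y-\mu D$ has only simple zeros and none at the endpoints. So $Y-D$ has the same number $Z$ of zeros as $Y$. By (10), these zeros are alternately minima and maxima of $\bar L$. This range therefore contains $Z/2+O(1)$ overfitting attractors.

Let $Z_q$ count the zeros in $[0,q]$ of the stationary process. Rice's formula gives
$$\frac{\mathbb EZ_q}q=\frac1\pi\left(\frac{\int_0^\infty(\varphi/2+u\varphi')^2du}{\int_0^\infty\varphi^2du}\right)^{1/2}=\frac1\pi\left(\frac3{20}+\frac{4I_4}{5I_2}\right)^{1/2},$$
where $I_l=\int_0^\infty u^l\operatorname{sech}^4u\,du$. The second equality follows by parts from $(\operatorname{sech}^4)''=16\operatorname{sech}^4-20\operatorname{sech}^6$. The moments of orders $0,2,4$ of $\operatorname{sech}^2$ on $(0,\infty)$ are $1$, $\pi^2/12$ and $7\pi^4/240$. With $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$, they give
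$$I_2=\frac{\pi^2-6}{18},\qquad I_4=\frac{\pi^2(7\pi^2-60)}{360}.$$
Thus $\mathbb EZ_q/q=2\kappa$. Since $\mathcal K$ vanishes at infinity, ergodicity lets us choose $q$ with $\mathbb E|Z_q/q-2\kappa|\le\varepsilon^2$.

This last expectation is continuous at $\mathcal K$ under $C^4$ convergence of covariances. Indeed, the processes converge in law in $C^1$. The zero counts converge in law, since the zeros of the limit are almost surely simple and interior. Their means converge by Rice's formula, which gives uniform integrability.

For large $a$, the corresponding conditional expectation for $Y$ is therefore at most $2\varepsilon^2$ on every block of length $q$. Summing over the blocks gives $|Z/\log n-2\kappa|\le C\varepsilon$ outside an event of probability $\varepsilon$.

*Step 4: the range $s\ge b$.* Relabel the inputs in increasing order. The variables $nx_1$ and $n(x_2-x_1)$ have exponential limit laws. Write $e^s=n\omega$ with $\omega\ge1$. Since $ue^{-2u}\le\varphi(u)\le4ue^{-2u}$,
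$$\sum_{i\ge2}(1+|\zeta_i|)\frac{\varphi(e^sx_i)}{\varphi(e^sx_1)}\le4e^{-2(\omega-1)n(x_2-x_1)}\sum_{i\ge2}(1+|\zeta_i|)\frac{x_i}{x_1}e^{-2n(x_i-x_1)}.$$
The last sum is $O_{\mathbb P}(1)$, because $\sum_i(1+|\zeta_i|)nx_ie^{-2nx_i}$ has bounded mean. Also $|\zeta_1-F_1|\ge|\zeta_1|-C/\sqrt n$. For a large constant $a'$, we may thus assume that the first term of $Y-D$ dominates all the others together when $s\ge\log n+a'$. There are no zeros in that range.

The remaining interval $[b,\log n+a']$ has bounded length. On it $\|Y\|_{C^2}=O_{\mathbb P}(1)$, and $\|D\|_{C^1}\to0$ by (11). The function $u\varphi'/\varphi=1-2u\tanh u$ is strictly decreasing, so $\zeta_1$ and $\zeta_2$ contribute linearly independent vectors to $(Y,Y')$. By compactness, the conditional density of $(Y,Y')$ is $O_{\mathbb P}(1)$ uniformly on the interval.

The grid argument of Step 3 now bounds $\max(|Y|,|Y'|)$ below by a positive constant, outside an event of probability $\varepsilon$. Then $Y-D$ is strictly monotone within a fixed distance of each zero, so it has boundedly many zeros there.

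Adding the three ranges and letting $\varepsilon\to0$ proves the theorem. ∎

Asymptotically, the minimal model gains one attractor each time the sample size is multiplied by $e^{1/\kappa}\approx426$. At $n=100$, the leading term is about $0.76$. Although the theorem gives no error bound at that size, this is consistent with the single attractor observed in [1].

## 5. Conclusion

The last stage of the saddle-saddle-attractor scenario has many possible endpoints. With biases, $k$ spare neurons produce $n^{dk+o(1)}$ overfitting attractors, and at least a constant multiple of $n^{dk}$ of them have generalization error $O(\tau^2/n)$. In the minimal model the number is asymptotic to $\kappa\log n$. Reducing the noise moves the attractors we construct towards the optimal region without changing either law.

Two questions remain open. We have not removed the logarithmic factor from the upper bound of Theorem 3.8. We have also not estimated the sizes of the basins. Most attractors have large hidden weights, so a standard initialization may give appreciable probability to only a few of them.

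## References

[1] A. A. Maleknia, Y. Sato, Plateaus, optima, and overfitting in multi-layer perceptrons: a saddle-saddle-attractor scenario, arXiv:2604.02393 (2026).

[2] C. Fefferman, S. Markel, Recovering a feed-forward net from its output, NIPS 6 (1993).

[3] E. D. Sontag, Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets, Adv. Comput. Math. 5 (1996) 245–268.

[4] P. Auer, M. Herbster, M. K. Warmuth, Exponentially many local minima for single neurons, NIPS 8 (1995).

[5] S. Mei, Y. Bai, A. Montanari, The landscape of empirical risk for nonconvex losses, Ann. Statist. 46 (2018).

[6] A. Maillard, G. Ben Arous, G. Biroli, Landscape complexity for the empirical risk of generalized linear models, arXiv:1912.02143 (2019).

[7] K. Asgari, A. Montanari, B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953 (2025).

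[8] K. Fukumizu, Likelihood ratio of unidentifiable models and multilayer neural networks, Ann. Statist. 31 (2003).

[9] H. J. Sussmann, Uniqueness of the weights for minimal feedforward nets with a given input-output map, Neural Networks 5 (1992).

[10] K. Fukumizu, A regularity condition of the information matrix of a multilayer perceptron network, Neural Networks 9 (1996).

[11] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996).

[12] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[13] V. N. Vapnik, Statistical Learning Theory, Wiley, 1998.

[14] P.-A. Absil, K. Kurdyka, On the stable equilibrium points of gradient systems, Systems Control Lett. 55 (2006).

[15] M. Langberg, L. J. Schulman, Universal ε-approximators for integrals, SODA (2010).

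[16] P. Bürgisser, A. A. Ergür, J. Tonelli-Cueto, On the number of real zeros of random fewnomials, SIAM J. Appl. Algebra Geom. 3 (2019).

[17] I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi, Irreducible shallow tanh neural networks are a manifold, arXiv:2611.30553 (2026).

[18] D. Novikov, S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, Ann. Inst. Fourier 49 (1999).

[19] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988).

[20] M. Kac, On the average number of real roots of a random algebraic equation, Bull. Amer. Math. Soc. 49 (1943).

[21] A. Dembo, B. Poonen, Q.-M. Shao, O. Zeitouni, Random polynomials having few or no real zeros, J. Amer. Math. Soc. 15 (2002).

[22] H. Cramér, M. R. Leadbetter, Stationary and Related Stochastic Processes, Wiley, 1967.
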